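# ZIGZAGGING UNDER CUMULATED CUTS: BELOW THE SQUARE ROOT UP TO DIMENSION NEARLY ln²n

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequence of $n$ steps in $\mathbb R^d$ is considered, in which the geometric cut based on each step is respected by all later points. By a theorem of Białoń its zigzagging is at most $\sqrt n$. It is shown that the zigzagging is also at most $Mn^{1/2-c/(M\ln^3M)}$, where $M=3+d/\ln n$ and $c>0$ is absolute. Hence zigzagging of order $\sqrt n$ requires dimension at least $(\ln n)^{2-o(1)}$. Examples show that $(1-o(1))\sqrt n$ is attained when $d/\ln^3n\to\infty$. The gap between the exponents 2 and 3 remains open. The upper bound is applied to the iteration count of a projection method with fully cumulated cuts.

**Keywords:** projection methods, zigzagging, cumulated cuts, self-approaching curves, martingales.

## 1 Introduction

The goal of this paper is to determine how the dimension limits the zigzagging of a projection method that keeps all its cuts. The zigzagging of a sequence is its length divided by the distance between its ends.

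Białoń [3, Theorem 1] bounded the zigzagging of $n$ steps by $\sqrt n$, assuming that the last point satisfies the cuts based on the earlier steps. Under this assumption the bound is attained in the plane. In his algorithm, however, every point satisfies all earlier cuts. In [3, Section 9] he proposed using this stronger property to get below the square root in finite dimension.

For fixed $d$ the answer is known, because such sequences trace *self-approaching* curves. Manselli and Pucci [11] bounded their zigzagging by $2^{O(d\ln d)}$; see [7, 9] for extensions. The planar constant $5.33\ldots$ is determined in [10]. We also recall informal announcements of bounds $C^d$ and of exponential examples, connected with Angel, Bubeck, Merchán and Nazarov. All these upper bounds exceed $\sqrt n$ once $d$ is a sufficiently large multiple of $\ln n$. In that range we know of no published improvement of [3].

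Theorem 1 below gives one, and it remains effective up to $d=(\ln n)^{2-o(1)}$. Theorem 2 shows that not even the constant in Białoń's bound can be lowered when $d/\ln^3n\to\infty$.

Several tools are borrowed. Bounding a dimension through squared scalar products is standard; it was recently applied in [6] to sequences obeying a different approach condition. We use Burkholder's square function inequality [5] and a second moment argument of John–Nirenberg type, as in [8]. The examples are screw lines [12] with randomly sampled frequencies. The sampling follows Bourgain's construction of small sine sums [4]; see also Belov and Konyagin [2]. The exponents 2 and 3 also occur in the bounds for the approximate rank of the triangular matrix [1]. The main new step is Lemma 4, which derives a quadratic estimate over all scales from the one-sided information carried by cuts.

**Notation.** The letters $c,C$ denote positive absolute constants, which may change between occurrences. We write

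- $\|\cdot\|$ for the Euclidean norm and $|E|$ for the Lebesgue measure of $E\subset\mathbb R$,
- $\langle P,Q\rangle=\operatorname{tr}PQ$ and $\|P\|_F^2=\langle P,P\rangle$ for symmetric $d\times d$ matrices,
- $\Pi(v)=vv^\top/\|v\|^2$ for $v\ne0$,
- $F[R]=|R|^{-1}\int_RF$ for the mean of a function $F$ over an interval $R$.

Recall that $(\operatorname{tr}P)^2\le d\|P\|_F^2$ and $\langle\Pi(v),\Pi(w)\rangle\le|v^\top w|/(\|v\|\|w\|)$. On positive semidefinite matrices, $\langle\cdot,\cdot\rangle$ is nonnegative and is nondecreasing in each argument for the semidefinite order $\preceq$.

## 2 Problem formulation

A sequence $x^0,\dots,x^n\in\mathbb R^d$ has *fully cumulated cuts* if

$$(x^s-x^{s-1})^\top(x^k-x^s)\ge0\qquad(1\le s<k\le n).\tag{1}$$

This is condition (28) of [3]. Let $Z(n,d)$ be the supremum of

$$Z=\frac{\sum_{i=1}^n\|x^i-x^{i-1}\|}{\|x^n-x^0\|}$$

over such sequences with $x^n\ne x^0$. By [3], $Z(n,d)\le\sqrt n$.

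**Theorem 1.** *There is an absolute $c>0$ such that for all $n\ge2$, $d\ge1$ and $M=3+d/\ln n$,*

$$Z(n,d)\le M\,n^{\frac12-\frac{c}{M\ln^3M}}.$$

**Theorem 2.** *There is an absolute $C$ such that for all $n\ge2$, $d\ge1$,*

$$Z(n,d)\ge\sqrt n\,\exp\Big(-C\sqrt{(\ln n)^3/d}\Big).$$

For instance, if $d=\lfloor(\ln n)^\gamma\rfloor$ with fixed $1<\gamma<2$, Theorem 1 divides the bound $\sqrt n$ by $\exp((\ln n)^{2-\gamma-o(1)})$.

Theorem 1 is proved in Sections 3–5 and Theorem 2 in Section 6.

## 3 The idea of the estimate

If $Z$ is close to $\sqrt n$, the diameter of a typical arc behaves like the square root of its length over long ranges of scales. The cuts then force chords to be nearly orthogonal, and this requires many dimensions.

Normalize $\|x^n-x^0\|=1$. Let $y:[0,1]\to\mathbb R^d$ traverse the polygon backwards, from $x^n$ to $x^0$, with constant speed $Z$. Extend $y$ by constants to $\mathbb R$. Put

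$$X(t,s)=y'(t)^\top(y(t)-y(s)),\qquad D(I)=\operatorname{diam}y(I).$$

The finitely many vertex times $t$ are disregarded in $X$.

**Lemma 1.** *We have $X(t,s)\ge0$ for $s<t$. Moreover, for $I=[a,b]$:*

(i) *$D(I)\le2\|y(b)-y(a)\|$;*

(ii) *$\int_s^bX(t,s)\,dt\le D(I)^2/2$ for $s\in I$;*

(iii) *if $I\subset[0,1]$ is divided by the vertex times into $k$ pieces, then $D(I)^2\ge Z^2|I|^2/k$.*

**Proof.** On the segment from $x^i$ to $x^{i-1}$, the vector $y'(t)$ is a positive multiple of $x^{i-1}-x^i$. By (1), $y'(t)^\top(y(t)-x^k)\ge0$ for $k\ge i$. For $s<t$ the point $y(s)$ lies in the convex hull of $y(t),x^i,\dots,x^n$, so $X(t,s)\ge0$.

Now (i) and (ii) follow from $2X(t,s)=\partial_t\|y(t)-y(s)\|^2$. For (iii) we argue as in [3]. A piece of duration $\ell$ increases $\|y(t)-y(a)\|^2$ by at least $Z^2\ell^2$, and the Cauchy–Schwarz inequality applies. ∎

Fix integers $L\ge1$ and $B$, with $B$ exceeding a sufficiently large absolute constant. Let $h_m=B^{-m}$. A *cell of level $m$* is an interval $R=[ih_m,(i+1)h_m)$ with $i\in\mathbb Z$. Let $R^*$ be the union of $R$ and its two neighbors, and let $R_m(t)$ be the cell of level $m$ containing $t$. Define

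$$\lambda(R)=D(R^*)^2/|R|,\qquad\lambda_m(t)=\lambda(R_m(t)).$$

Take independent uniform random signs $\xi_m$ and independent variables $U_m$ uniform on $[-3h_m,3h_m]$. Then $\eta_m=3h_m\xi_m+U_m$ is uniform on $[-6h_m,6h_m]$. The sum $\zeta_m=\sum_{p>m}\eta_p$ satisfies $|\zeta_m|\le7h_{m+1}\le h_m$. The *plain* and *smoothed chords* are

$$\hat c_m(x)=y(x+3h_m)-y(x-3h_m),\qquad c_m(x)=\mathbb E\,\hat c_m(x+\zeta_m).$$

By Lemma 1(i),

$$\|\hat c_m(x)\|\ge\tfrac12D(R_m(x)^*)=\tfrac12\sqrt{h_m\lambda_m(x)}.\tag{2}$$

Lemmas 2 and 3 are written for smoothed chords. They also hold for plain chords, with $\zeta_m$ replaced by $0$ in the proofs.

**Lemma 2.** *If $R$ is a cell of level less than $m$, $s\in R$ and $m'\ge m$, then*

$$\int_{t\in R,\ t>s+8h_m}|c_m(s)^\top c_{m'}(t)|\,dt\le6h_{m'}\lambda(R)|R|.$$

**Proof.** We have $c_{m'}(t)=\int y'(\tau)k(\tau-t)\,d\tau$, where $k\ge0$ has integral $6h_{m'}$ and vanishes outside $[-4h_{m'},4h_{m'}]$. So the left side is at most

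$$6h_{m'}\int_{\tau\in R^*,\ \tau>s+4h_m}|y'(\tau)^\top c_m(s)|\,d\tau.$$

The points $s_\pm=s\pm3h_m+\zeta_m$ belong to $R^*$ and precede $\tau$. The integrand equals $|\mathbb E(X(\tau,s_-)-X(\tau,s_+))|$, which is at most $\mathbb E(X(\tau,s_-)+X(\tau,s_+))$. Apply Lemma 1(ii). ∎

**Lemma 3.** (counting dimensions) *Let $j,g\ge1$ be integers. For $j\le m\le L$ let $G_m\subset[0,1)$ be a measurable set on which $c_m\ne0$. Assume that*

$$\|c_m(s)\|\,\|c_{m'}(s')\|\ge\lambda(R)\sqrt{h_mh_{m'}}\,B^{-(m'-m)/4}\tag{3}$$

*whenever $m'\ge m+g$ and $s\in G_m$, $s'\in G_{m'}$ lie in one cell $R$ of level $m-j$. Put $F_m=\Pi(c_m)1_{G_m}$ and $q_m=\int_0^1\|F_m[R_{m-j}(t)]\|_F^2\,dt$. Then*

$$\sum_m|G_m|^2\le16LB^{-j}+C\Big(dg\sum_mq_m+dLB^{-g/4}\Big)^{1/2}.$$

**Proof.** Define

$$P_m(t)=\frac1{h_{m-j}}\int_{s\in R_{m-j}(t),\ s<t-8h_m}F_m(s)\,ds,\qquad Q=\sum_mP_m.$$

Let $w(s)$ be the fraction of $R_{m-j}(s)$ lying to the right of $s$. The function $w$ is uniformly distributed on $[0,1]$, so

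$$\int_0^1\operatorname{tr}P_m\ge\int_{G_m}(w-8B^{-j})\ge\tfrac12|G_m|^2-8B^{-j}.$$

Since $0\preceq P_m(t)\preceq F_m[R_{m-j}(t)]$, we have $\int\|P_m\|_F^2\le q_m$. Thus the pairs with $|m-m'|<g$ contribute at most $2g\sum q_m$ to $\int\|Q\|_F^2$.

Let $m'\ge m+g$. Expand $\int\langle P_m,P_{m'}\rangle\,dt$ as an integral of $\langle F_m(s),F_{m'}(s')\rangle$ over $t,s,s'$. If $s'\le s+8h_m$, then

$$t-8h_m-h_{m'-j}<s<t-8h_m.$$

This part therefore contributes at most $h_{m'-j}/h_{m-j}=B^{-(m'-m)}$. In the other part, integrate first over $t\in R_{m'-j}(s')$. By (3) and Lemma 2 it is at most

$$\sum_R\frac1{|R|}\iint_{s,s'\in R,\ s'>s+8h_m}\langle F_m(s),F_{m'}(s')\rangle\,ds\,ds'\le6B^{-(m'-m)/4},$$

where $R$ runs over the cells of level $m-j$ in $[0,1)$. Hence $\int\|Q\|_F^2\le2g\sum q_m+CLB^{-g/4}$. The claim follows from $(\int\operatorname{tr}Q)^2\le d\int\|Q\|_F^2$. ∎

## 4 Cumulating the scales

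Lemma 2 treats each scale separately. The next bound holds for a sum over any number of scales.

**Fact 1.** (see [5, Theorem 3.1]) Let $f_0,\dots,f_k$ be a nonnegative martingale and $\mathcal S^2=\sum_i(f_i-f_{i-1})^2$. Then $\mathbb P(\mathcal S>u)\le3\,\mathbb Ef_0/u$ for $u>0$.

**Lemma 4.** *Let $a>0$, and let $E_0,\dots,E_L\subset[0,1)$ be measurable sets such that*

$$\|c_m(x)\|^2\ge ah_m,\qquad D([x-h_m,x+h_m])^2\le32ah_m\qquad(x\in E_m).$$

*Put $F_m=\Pi(c_m)1_{E_m}$. Then every cell $R$ of level $l\le L$ satisfies*

$$\Lambda(R):=\sum_{m=l}^L\|F_m[R]\|_F^2\le C.$$

**Proof.** Let $\Lambda$ be the maximum of $\Lambda(R)$ over all these cells. We may assume $\Lambda>0$. The proof has four steps.

*1. An extremal cell.* Among the cells with $\Lambda(R)=\Lambda$ choose one of the largest level $l$. Let $I_1,\dots,I_B$ be its subcells of level $l+1$, from left to right. The cell $R$ meets $E_l$, since otherwise convexity would give $\Lambda(I_i)\ge\Lambda$ for some $i$. Therefore $D(R)^2\le32a|R|$.

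Regard $A_i=(F_m[I_i])_{l+2\le m\le L}$ as a vector in a direct sum of matrix spaces. Then $\|A_i\|^2\le\Lambda$. Let $\mathcal P$ be the set of pairs $(i,i')$ with $i\ge8$ and $i+15\le i'\le B-7$. Only $CB$ pairs lie neither in $\mathcal P$ nor in its transpose. The levels $l$ and $l+1$ contribute at most 2 to $\Lambda(R)$. Hence

$$\Lambda\le2+\frac{C\Lambda}B+\frac2{B^2}\sum_{\mathcal P}\langle A_i,A_{i'}\rangle.\tag{4}$$

Fix $(i,i')\in\mathcal P$, and let $s_0,t_0$ be the centers of $I_i,I_{i'}$. Let $\xi',U',\eta',\zeta'$ be an independent copy of the random variables above. Put

$$S=s_0+\zeta_l,\qquad T=t_0+\zeta'_l,\qquad W_{ii'}=X(T,S).$$

Then $S<T$ and both lie in $R$, so $W_{ii'}\ge0$. The densities of $S$, summed over $i$, are at most $1/h_{l+1}$, because $\eta_{l+1}$ is uniform on an interval of length $12h_{l+1}$. The same holds for $T$. By Lemma 1(ii),

$$\frac1{B^2}\sum_{\mathcal P}\mathbb EW_{ii'}\le\frac1{|R|^2}\iint_{s,t\in R,\ s<t}X(t,s)\,ds\,dt\le16a.\tag{5}$$

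*2. A martingale.* Form the conditional expectations of $W_{ii'}$ while the variables of levels $m=l+1,\dots,L$ are revealed. At level $m$ reveal first the pair $(U_m,\xi'_m)$, then $\xi_m$, and then $U'_m$. Just before $\xi_m$ is revealed we know

$$S_m=s_0+\sum_{l<p<m}\eta_p+U_m,\qquad T_m=t_0+\sum_{l<p<m}\eta'_p+3h_m\xi'_m.$$

At this moment the conditional mean of $y'(T)$ is $c_m(T_m)/(6h_m)$. Revealing $\xi_m$ changes the conditional mean of $y(S)$ by $\xi_mc_m(S_m)/2$ and does not affect the law of $T$. By conditional independence, the martingale changes by

$$-\xi_m\,\frac{c_m(T_m)^\top c_m(S_m)}{12h_m}.$$

Put $v_m=\langle F_m(S_m),F_m(T_m)\rangle\in[0,1]$ and $V=\sum_{m=l+2}^Lv_m$. The square function is at least $a\sqrt V/12$. Fact 1 gives $\mathbb P(V>v)\le36\,\mathbb EW_{ii'}/(a\sqrt v)$, and integration yields

$$\mathbb E\min(V,v)\le72\sqrt v\;\mathbb EW_{ii'}/a\qquad(v>0).\tag{6}$$

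*3. Two moments of $V$.* For $m\ge l+2$ the density of $S_m$ on $I_i$ equals $1/(12h_{l+1})$. So $\mathbb EF_m(S_m)\succeq F_m[I_i]/12$, and similarly for $T_m$ and $I_{i'}$. By independence,

$$\langle A_i,A_{i'}\rangle\le144\,\mathbb EV.\tag{7}$$

Now condition on all variables of levels at most $m$. The variables $S_p$ with $p\ge m+2$ have densities at most $1/(12h_{m+1})$. They are supported in a common union of 15 cells of level $m+1$. Thus the vector of conditional means of $(F_p(S_p))_{p\ge m+2}$ has norm at most $\frac{15}{12}\sqrt\Lambda$. The same holds for $T_p$.

Consequently the conditional mean of $\sum_{p>m}v_p$ is at most $1+2\Lambda$. Since $v_m$ is known under this conditioning, expanding $V^2$ gives

$$\mathbb EV^2\le(3+4\Lambda)\,\mathbb EV.$$

*4. Conclusion.* Take $v=2(3+4\Lambda)$. From $V\le\min(V,v)+V^2/v$ we obtain $\mathbb EV\le2\,\mathbb E\min(V,v)$. Together with (4)–(7) this gives

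$$\Lambda\le2+C\Lambda/B+C\sqrt{1+\Lambda}.$$

As $B$ is large, $\Lambda$ is bounded by an absolute constant. ∎

## 5 Decreasing the zigzagging bound

**Proposition 1.** *There are positive absolute constants $M_0,C_0,c_0$ with the following property. If $M\ge M_0$ is an integer, $d\le M\ln n$ and $\ln n\ge C_0M\ln^4M$, then*

$$Z(n,d)^2\le n^{1-c_0/(M\ln^3M)}.$$

**Proof.** Set

$$r=\lceil C_1M\ln^3M\rceil,\quad\varepsilon=\frac{10^{-5}}r,\quad K=M^{20},\quad B=K^{16},\quad L=\Big\lfloor\frac{\ln n}{\ln B}\Big\rfloor.$$

The absolute constant $C_1$ is chosen first, as required in step 5; the constants $C$ below do not depend on it. Then $M_0$ and $C_0$ are taken large. In particular,

$$\varepsilon L\ge1,\qquad1/\varepsilon\le M^2,\qquad d/L\le640M\ln M\le M^2.$$

Since $\varepsilon L\ln K\ge c(\ln n)/r$, it suffices to derive a contradiction from

$$Z^2\ge nK^{-\varepsilon L/2}.\tag{8}$$

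For $t\in[0,1)$ and $0\le m\le L$ define

$$\varphi_m(t)=\log_K\lambda_m(t),\qquad\mu_m(t)=\min_{0\le l\le m}\big(\varphi_l(t)+\varepsilon(m-l)\big).$$

Both functions are constant on cells of level $m$. We have $\mu_m\le\varphi_m$, and $b_m:=\mu_{m-1}+\varepsilon-\mu_m\ge0$ for $m\ge1$.

Call a pair $(t,m)$ *high* if $\varphi_m(t)>\mu_m(t)+1$. Call it *calm* if $\sum_{l<i\le l'}b_i(t)\le(l'-l)/r$ whenever $0\le l\le m\le l'\le L$. For a calm pair,

$$\mu_m(t)\ge\mu_l(t)-(m-l)/r\qquad(l\le m).\tag{9}$$

Sets of pairs are measured by the product of Lebesgue measure and counting measure.

*1. Most pairs are calm.* Remove from $[0,1)$ all cells $R$ containing more than $1000n|R|$ of the vertex times from $(0,1)$. The maximal such cells are disjoint, so the removed set has measure at most $1/1000$.

Let $t$ be a remaining point. Since $h_L\ge1/n$, Lemma 1(iii) gives $\lambda_m(t)\ge Z^2/(1001n)$ for all $m\le L$. Also $\lambda_0\le4$. By (8),

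$$\sum_mb_m(t)=\varepsilon L+\varphi_0(t)-\mu_L(t)\le\varepsilon L+\log_K(4004n/Z^2)\le2\varepsilon L.$$

An integer interval $[l,l']$ violating the calmness inequality has at most $2(l'-l)<2r\sum_{l<i\le l'}b_i(t)$ elements. A minimal subfamily of these intervals with the same union covers each integer at most twice. So $(t,m)$ fails to be calm for at most $8r\varepsilon L=8\cdot10^{-5}L$ values of $m$.

*2. Few calm pairs are high.* For a high pair the minimum defining $\mu_m$ is attained at some $l=m-j$ with $j\ge1$. Fix $j$. In this step let $G_m$ be the set of $t$ for which $(t,m)$ is calm and high and $\mu_m(t)=\varphi_{m-j}(t)+\varepsilon j$. We apply Lemma 3 to plain chords with $g=j$.

Put $K_j=K^{1+\varepsilon j}\le B^{j/4}$. If $s\in G_m$ and $R=R_{m-j}(s)$, then (2) gives

$$\|\hat c_m(s)\|^2\ge h_mK_j\lambda(R)/4.$$

Write $\|F_m[R]\|_F^2$ as a double integral. Bound the integrand by 1 where $|s-s'|\le8h_m$, and use Lemma 2 elsewhere. This gives

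$$q_m\le16B^{-j}+48/K_j\le64/K_j.$$

To check (3), let $R$ meet $G_m$. Then $\mu_{m-j}=\varphi_{m-j}$ on $R$, because $\mu_m\le\mu_{m-j}+\varepsilon j$. For $m'\ge m+j$ and $s'\in G_{m'}\cap R$, inequality (9) now gives

$$\lambda_{m'}(s')\ge K^{1-2(m'-m)}\lambda(R).$$

With (2), this proves (3).

Lemma 3 and the Cauchy–Schwarz inequality yield $\sum_m|G_m|\le CL(M^2j/K_j)^{1/4}$. The sum of these bounds over $j$ is at most

$$CLM^{1/2}K^{-1/4}\sum_{j\ge1}je^{-\varepsilon j}\le CLM^{-9/2}\varepsilon^{-2}\le CLM^{-1/2}.$$

Call a pair *ordinary* if it is calm and not high. By steps 1 and 2, for large $M_0$ the other pairs have measure at most $L/200$.

*3. Choice of chords.* We define new sets $G_m$. Put $G_L=\emptyset$. For $r\le m<L$, let $G_m$ consist of the $x\in[0,1)$ at distance more than $4h_m$ from both ends of $R_{m-1}(x)$ for which the following 17 pairs are ordinary:

$$(x,m-r),\quad(x,m-1),\quad(x,m),\quad(x\pm3h_m+2ih_{m+1},\,m+1)\ \ (i=-3,\dots,3).$$

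Then $\sum|G_m|\ge(L-r)(1-8/B)-17L/200\ge L/2$, and hence

$$\sum_m|G_m|^2\ge L/4.\tag{10}$$

Let $x\in G_m$. Each of the 14 shifted points $z$ lies in $R_{m-1}(x)$. By (9),

$$\varphi_{m+1}(z)\le\mu_{m-1}(x)+2\varepsilon+1\le\varphi_m(x)+2.$$

The $7h_{m+1}$-neighborhood of each of the points $x\pm3h_m$ is a union of seven intervals $[z-h_{m+1},z+h_{m+1}]$. Its image under $y$ therefore has diameter at most

$$7KB^{-1/2}D(R_m(x)^*)\le\tfrac18D(R_m(x)^*).$$

Comparison with (2) gives

$$\|c_m(x)\|\ge\tfrac14D(R_m(x)^*)=\tfrac14\sqrt{h_m\lambda_m(x)}.\tag{11}$$

If a cell $R$ of level $m-r$ meets $G_m$, then $\varphi_{m-r}\le\mu_{m-r}+1$ on $R$. By (9), every $s'\in G_{m'}\cap R$ with $m'\ge m$ satisfies

$$\lambda_{m'}(s')\ge K^{-2-(m'-m)}\lambda(R).$$

Together with (11) and $B^{1/4}=K^4$, this proves (3) for smoothed chords with $j=r$ and $g=1$. From now on $F_m$ and $q_m$ refer to these data.

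*4. The sum of the $q_m$.* Fix a cell $R\subset[0,1)$ of level $l\le L$, and let $\mu$ be the value of $\mu_l$ on it. Let $l\le m\le l+r$ and $x\in G_m\cap R$. By (9) and $b_i\ge0$ we have $|\mu_m(x)-\mu|\le1$. Since $(x,m-1)$ is not high, also $\varphi_{m-1}(x)\le\mu+3$.

The vector $c_m(x)$ is a mean of chords with both end times in $R_{m-1}(x)$. With (11) we get

$$K^{\mu-1}/16\le\|c_m(x)\|^2/h_m\le BK^{\mu+3}.$$

Cover this range by at most $C\ln M$ disjoint intervals $[a,2a)$. For each of them, the corresponding subsets of $G_m\cap R$ satisfy the assumptions of Lemma 4, by (11). The triangle inequality gives

$$\sum_{l\le m\le l+r}\|F_m[R]\|_F^2\le C\ln^2M,$$

where $F_m=0$ outside the range $r\le m<L$.

For these $m$ we have $l\ge m-r$, so convexity gives $q_m\le\int_0^1\|F_m[R_l(t)]\|_F^2\,dt$. Summing over $l=r,2r,\dots$ we obtain

$$\sum_mq_m\le C(L/r)\ln^2M.$$

*5. Contradiction.* Insert the last bound and (10) into Lemma 3, and divide by $L$:

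$$\frac14\le\frac{16}B+C\Big(M\ln M\Big(\frac{\ln^2M}r+B^{-1/4}\Big)\Big)^{1/2}\le\frac{16}B+C\Big(\frac1{C_1}+\frac1M\Big)^{1/2}.$$

This is false when $C_1$ and $M_0$ are large. ∎

**Proof of Theorem 1.** Let $M'\le CM$ be the least integer not below $\max(M,M_0)$. If $\ln n\ge C_0M'\ln^4M'$, apply Proposition 1 with $M'$. Otherwise $n^{c/(M\ln^3M)}\le M$ for a sufficiently small absolute $c$, and the claim follows from $Z(n,d)\le\sqrt n$. ∎

## 6 Sequences with large zigzagging

**Lemma 5.** *Let $g(x)=\sum_{k=1}^q\beta_k\sin\omega_kx$ with $\beta_k>0$ and $0<\omega_k<\pi$. If $g(1)\le g(2m+1)\le H$ for $0\le m<n$, then $Z(n,2q)^2\ge n\,g(1)/H$.*

**Proof.** Put $a_k=\beta_k/(4\sin\omega_k)$ and $x^s=(\sqrt{a_k}\,e^{2\mathrm i\omega_ks})_k\in\mathbb C^q=\mathbb R^{2q}$. Then

$$\Delta(m):=\|x^{s+m}-x^s\|^2=\sum_k4a_k\sin^2\omega_km,\qquad\Delta(m+1)-\Delta(m)=g(2m+1).$$

Hence $2(x^s-x^{s-1})^\top(x^{s+m}-x^s)=g(2m+1)-g(1)$, and (1) holds. Finally, $Z^2=n^2\Delta(1)/\Delta(n)$ and $\Delta(n)\le nH$. ∎

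**Lemma 6.** (sampling, compare [4]) *Let $f(x)=\sum_{k=1}^N\beta_k\sin kx$ with $N\ge2$ and $\beta_k\ge0$. Let $0<\alpha\le\beta=\sum\beta_k$. There is a polynomial $\psi$ of the same form, with at most $C(\beta/\alpha)^2\ln N$ nonzero terms, such that $\sup|\psi-f|\le\alpha$.*

**Proof.** Draw $q=\lceil8(\beta/\alpha)^2\ln(32N)\rceil$ frequencies $k_i$ independently with probabilities $\beta_k/\beta$. Put $\psi(x)=\frac\beta q\sum_i\sin k_ix$. By Hoeffding's inequality, with positive probability $|\psi-f|\le\alpha/2$ at $8N$ equally spaced points of the period. Bernstein's inequality for the derivative then gives $\sup|\psi-f|\le\alpha/2+(\pi/8)\sup|\psi-f|$. ∎

**Proof of Theorem 2.** Put $u=\sqrt{(\ln n)^3/d}$, and let $u_0$ be a small absolute constant.

*Case $u\le u_0$.* Let $\alpha=C_2u$, where $C_2$ is large and $u_0$ is so small that $\alpha\le1/8$. With $\theta_l=(2l+1)\pi/(4n)$ define

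$$f(x)=\sum_{l=0}^{n-1}\frac{1+2\alpha\cos2\theta_l}{n\sin\theta_l}\,\sin(2l+1)x.$$

We use the identities

$$\frac{\sin(2m+1)\theta}{\sin\theta}=1+2\sum_{k=1}^m\cos2k\theta,\qquad\sum_l\cos2k\theta_l=0\quad(0<k<2n).$$

They give $f(\theta_0)=1$ and $f(\theta_m)=1+2\alpha$ for $1\le m<n$.

The coefficients of $f$ sum to at most $C\ln n$. So Lemma 6 gives $\psi$ with at most $C\alpha^{-2}\ln^3n\le d/2$ terms. Lemma 5, applied to $g(x)=\psi(\pi x/(4n))$, yields

$$Z(n,d)^2\ge n\,\frac{1-\alpha}{1+3\alpha}\ge ne^{-8\alpha}.$$

*Case $u>u_0$.* Let $N=\lfloor\exp(c_2\sqrt{d/\ln n})\rfloor$ with a small absolute $c_2\le u_0$. Then $N\le n$. If $N<2$, then $u\ge c\ln n$ and the trivial bound $Z(n,d)\ge1$ suffices. Otherwise consider

$$f(x)=\sum_{l=0}^{N-1}\frac{\sin(2l+1)x}{2l+1}=\int_0^x\frac{\sin2Nt}{2\sin t}\,dt.$$

On $[0,\pi/2]$ the integrals over consecutive intervals of length $\pi/(2N)$ alternate in sign and decrease in modulus. The first lies between $\frac12\int_0^\pi\frac{\sin t}t\,dt>0.92$ and $\pi/2$. The second has modulus at most $1/2$. Also $f(\pi/(4N))\ge1/2$. Hence $f\ge0.42$ on $[\pi/(4N),\pi/2]$, and by symmetry $|f|\le\pi/2$ everywhere.

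Lemma 6 with $\alpha=1/6$ gives $\psi$ with at most $C\ln^3N$ terms, such that $|\psi|\le2$ and $\psi\ge1/4$ on $[\pi/(4N),\pi/2]$. Its coefficients are nonnegative, so it increases from 0 on $[0,\pi/(4N)]$. Put

$$p=\Big\lceil\frac{\ln n}{\ln N}\Big\rceil\le Cu,\qquad G(x)=\sum_{k=1}^p17^k\,\psi(\pi x/N^k).$$

For $1/4\le x\le N^p/2$ take the least $k\ge1$ with $x\le N^k/2$. The $k$-th term is at least $17^k/4$. The later terms are nonnegative, and the earlier ones sum to at least $-17^k/8$. So $G(x)>2$.

As $G$ increases on $[0,1/4]$, there is $x_0\in(0,1/4)$ with $G(x_0)=2$, and $G\ge2$ on $[x_0,N^p/2]$. Lemma 5 applies to $g(x)=G(x_0x)$ with $H=3\cdot17^p$. The dimension used is at most $Cp\ln^3N\le Cc_2^2d\le d$. Therefore $Z(n,d)^2\ge\frac23\,17^{-p}n\ge ne^{-Cu}$. ∎

**Consequence 1.** (of Theorems 1 and 2) Fix $\alpha>0$. For all sufficiently large $n$, the inequality $Z(n,d)\ge\alpha\sqrt n$ implies

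$$d\ge c\,\frac{\ln^2n}{(\ln\ln n)^4}.$$

On the other hand, $Z(n,d)/\sqrt n\to1$ whenever $d/\ln^3n\to\infty$.

**Proof.** For the first claim we may assume $d\le\ln^2n$, so that $M\le3+\ln n$. Theorem 1 gives $M\ln^3M\,\ln(M/\alpha)\ge c\ln n$. Thus $M\ge c\ln n/(\ln\ln n)^4$ for large $n$, and $d=(M-3)\ln n$. The second claim follows from Theorem 2 and $Z(n,d)\le\sqrt n$. ∎

## 7 Convergence

**Consequence 2.** (of Theorem 1) Let $x^0,\dots,x^n\in\mathbb R^d$ satisfy (1). Suppose that every step has length at least $\rho>0$ and that $\|x^n-x^0\|\le\kappa\rho$, where $\kappa\ge2$. Then, with $M=3+d/\ln\kappa$,

$$n\le M^2\,\kappa^{\,2-c/(M\ln^3M)}.\tag{12}$$

**Proof.** We may assume $c\le1$ and $n\ge\kappa$. Then $3+d/\ln n\le M$, and Theorem 1 gives $n\le\kappa Z\le\kappa M\sqrt n\,\kappa^{-c/(M\ln^3M)}$. Divide by $\sqrt n$ and square. ∎

**Remark 1.** Consider the standard algorithm of [3] with unlimited cumulation and zero tolerance, and assume that its iterates $\bar x^k$ stay in a bounded set $A$. They satisfy (1), with $d$ equal to the number of nonlinear variables.

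The proofs of Consequences 1 and 2 in [3] supply $\rho$. For a feasible problem it is the value of the regularity function at the required accuracy. For an infeasible problem it is the distance between the two sets, assumed positive. In both iteration bounds, the term $\kappa^2$ with $\kappa=\operatorname{diam}(A)/\rho\ge2$ can therefore be replaced by its minimum with the right side of (12).

## 8 Conclusions and further work

Fully cumulated cuts keep zigzagging below the order $\sqrt n$ up to dimension $(\ln n)^{2-o(1)}$. They fail to do so once the dimension is of order $\ln^3n$. We have not located the threshold between these values.

The constants in Theorem 1 are poor, so the gain is asymptotic. For fixed $d$ the bounds of [10, 11] remain stronger. The proof also needs all cuts to be kept, so under periodic cumulation it applies only within one period.

## References

[1] N. Alon, T. Lee, A. Shraibman and S. Vempala, *The approximate rank of a matrix and its algorithmic applications*, Proc. 45th ACM STOC (2013), 675–684.

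[2] A.S. Belov and S.V. Konyagin, *An estimate of the free term of a non-negative trigonometric polynomial with integer coefficients*, Izv. Math. **60** (1996), 1123–1182.

[3] P. Białoń, *Large-scale nonlinear programming algorithm using projection methods*, Discuss. Math. Differential Inclusions, Control and Optimization **20** (2000), 171–194.

[4] J. Bourgain, *Sur les sommes de sinus*, Publ. Math. Orsay 84-01 (1984).

[5] D.L. Burkholder, *Distribution function inequalities for martingales*, Ann. Probab. **1** (1973), 19–42.

[6] J. Conroy, M. Daneshvaramoli, C. Musco, C. Musco and J. Spalding-Jamieson, *Balanced Voronoi partitions, self-approaching sequences, and applications to efficiently navigable graphs*, arXiv:2611.32667 (2026).

[7] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, *Rectifiability of self-contracted curves in the Euclidean space and applications*, J. Geom. Anal. **25** (2015), 1211–1239.

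[8] A.M. Garsia, Martingale Inequalities: Seminar Notes on Recent Progress, Benjamin, Reading 1973.

[9] C. Gupta, S. Balakrishnan and A. Ramdas, *Path length bounds for gradient descent and flow*, J. Mach. Learn. Res. **22** (2021); arXiv:1908.01089.

[10] C. Icking, R. Klein and E. Langetepe, *Self-approaching curves*, Math. Proc. Cambridge Philos. Soc. **125** (1999), 441–453.

[11] P. Manselli and C. Pucci, *Maximum length of steepest descent curves for quasi-convex functions*, Geom. Dedicata **38** (1991), 211–227.

[12] J. von Neumann and I.J. Schoenberg, *Fourier integrals and metric geometry*, Trans. Amer. Math. Soc. **50** (1941), 226–251.
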